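# The Pareto Frontier of Individual Regret & Communications in Crash-Tolerant Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent multi-armed bandits (CMA2B), $M$ agents play one $K$-armed bandit and share the cost of exploration by broadcasting. Wang et al. (2023) gave every agent an $O(1/M)$ share of the regret with $O(KM\log\log T)$ broadcasts, and asked for the Pareto frontier of group regret, individual regret and communications. We determine this frontier, with exact asymptotic constants, for horizon-free algorithms that must keep learning when up to $f$ agents crash without notice. For every $0\le f<M$, it equals the frontier of a deterministic scheduling problem in which neither the arms nor the rewards appear.

Let $\gamma=1-f/M$. If $f\le M/2$, the best individual regret with $M\log_\beta\log T$ broadcasts is exactly
$$\frac{\log(1+\gamma(\beta-1))}{\gamma\log\beta}$$
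times an equal share of the Lai–Robbins bound. If $f=M-1$, the best speed-up over a single agent with $\lambda\log\log T$ broadcasts is within $1$ of $\lambda(1-e^{-M/\lambda})$. For almost-sure regret we obtain a closed form for every $f$. Any speed-up beyond $M-f$ needs order $\log\log T$ broadcasts. Close to the optimum, individual regret needs $f$ times as many broadcasts as group regret.

## 1 Introduction

A single agent playing a stochastic bandit for $T$ slots must incur regret about $L\log T$, where $L$ is the constant of Lai & Robbins (1985). A team of $M$ agents needs to pay this amount only once. Ideally the team's *group regret* is $L\log T$, and the *individual regret* of its worst agent is $(L/M)\log T$. The basic question of CMA2B is how much communication this takes.

UCB-TCOM (Wang et al., 2023) meets both targets up to constant factors without knowing $T$. It has a buffering ratio $\beta$. Its regret bound grows linearly in $\beta$, and it uses $O(KM\log_\beta\log T)$ broadcasts. Its authors left the optimal trade-off open.

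The $\log\log T$ may look like an artifact, because DPE2 (Wang et al., 2020a) and DoE-bandit (Yang et al., 2023) send a number of messages independent of $T$. However, DoE-bandit is tuned to the horizon, and DPE2 depends on a leader. Avoiding such a point of failure was one of the stated reasons for studying fully distributed algorithms.

We show that $\log\log T$ is the cost of having neither of these aids. An agent who hears nothing from a teammate cannot tell whether the teammate is exploring and agrees with her, or has stopped. She can safely discount her own exploration only for work that survives every possible set of crashes.

**Table 1:** Comparison with earlier results. Regrets are for runs without crashes, and $\Phi$ is defined in (3).

| | Individual regret | Communications | Horizon-free | Matching lower bound |
|---|---|---|---|---|
| DPE2 | $O(L\log T)$ | independent of $T$ | yes | — |
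| DoE-bandit | $O(\frac1M\sum_k\frac{\log T}{\Delta_k})$ | $O(KM\log\Delta_{\min}^{-1})$ | no | — |
| UCB-TCOM | $O(\frac\beta M\sum_k\frac{\log T}{\Delta_k})$ | $O(KM\log_\beta\log T)$ | yes | — |
| Liu et al. (2015) | $\frac{L\log T}{1+(M-1)/\beta}$ (average agent) | $M\log_\beta\log T$ | yes | for preset all-to-all rounds |
| BEAT (this paper) | $\Phi(\log\beta)\frac{L\log T}{M}$ | $M\log_\beta\log T$ | yes | for all $f$-tolerant algorithms, $f\le M/2$ |

**Contributions.** In §3 we introduce *schedules*, which prescribe how much evidence each agent collects and when she reports. The algorithm BEAT turns any safe schedule into a crash-tolerant algorithm with the same three costs (Theorem 1). Conversely, every crash-tolerant algorithm is matched by a mixture of safe schedules (Theorem 2). This lower bound allows messages of any length, data-dependent timing and shared randomness. We then solve the scheduling problem in the regimes described in the abstract (Theorems 3 and 4). Finally, an algorithm that has optimal regret with $o(\log\log T)$ broadcasts can be driven to regret $T^{f/M-o(1)}$ by $f$ crashes, and this exponent is tight (Corollary 5).

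**Related works.** The closest result is that of Liu et al. (2015). There, all agents pool their data at times $t_1<t_2<\cdots$ fixed in advance. They prove that the optimal group regret factor is $M/(1+(M-1)/\beta)$, where $1/\beta=\liminf_j\log t_j/\log t_{j+1}$. The $\log\log T$ scale for preset rounds is thus due to them. Their bound does not apply to agents who choose when to speak: for $f=0$, Theorem 1 gives factor $1$ with $O(1)$ broadcasts. We know of no earlier $\log\log T$ lower bound for such agents. All-to-all rounds can also be far from optimal (§4.2(c)). Appendix A covers other work and the ideas we borrow.

## 2 Model

**System model.** There are $K\ge2$ arms with unknown means $\mu(k)$. The rewards are either all Bernoulli with means in $(0,1)$, or all Gaussian with variance $1/4$. We write $\mathrm{kl}(x,y)$ for the divergence between the laws with means $x$ and $y$. The optimal arm $k^*$ is unique and has mean $\mu^*$. Put
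$$\Delta_k=\mu^*-\mu(k),\qquad \mathrm{kl}_k=\mathrm{kl}(\mu(k),\mu^*),\qquad L=\sum_{k\ne k^*}\frac{\Delta_k}{\mathrm{kl}_k}.$$

In each slot, each of $M\ge2$ agents pulls an arm, observes her own independent reward, and may broadcast one message. The message and its sender's identity reach everyone before the next slot. Agents observe nothing else about each other. They may use private randomness and a common seed. They know $K$, $M$ and $f$, but not $T$. Logarithms are natural. Limits are taken as $T\to\infty$ with everything else fixed.

**Crashes.** A crash pattern $F=(s_1,\dots,s_M)$ has entries in $\{0,1,\dots,\infty\}$, at most $f$ of them finite. Agent $i$ acts in slots $1,\dots,s_i$ and never afterwards. Crashes are not announced. We write
$$g=M-f\ge1,\qquad\gamma=g/M.$$
Let $R_i(T)$ be the sum of the gaps of the arms pulled by agent $i$ up to slot $T$. For $\alpha\in[0,1)$, an algorithm is *$(f,\alpha)$-tolerant* if, for every instance $\mu$ and every $\varepsilon>0$,
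$$\sup_F\ \max_{i:\,s_i=\infty}\mathbb E_{\mu,F}[R_i(T)]=O(T^{\alpha+\varepsilon}).$$
It is *$f$-tolerant* if this holds with $\alpha=0$. This is the usual consistency requirement, imposed at each $T$ against the worst crash pattern.

**Group regret, individual regret and communication times.** Let $C_T$ be the total number of broadcasts up to slot $T$. An algorithm *attains* $(c_{\rm grp},c_{\rm ind},\lambda)$ on an instance if, in the run without crashes,
$$\mathbb E\sum_iR_i(T)\le(c_{\rm grp}+o(1))L\log T,\qquad \mathbb E\max_iR_i(T)\le(c_{\rm ind}+o(1))\frac{L\log T}M,$$
$$\mathbb E\,C_T\le(\lambda+o(1))\log\log T.$$
We call $M/c_{\rm ind}$ the *speed-up*. As in Wang et al. (2023), the maximum is inside the expectation. We use gaps in place of realized rewards, whose fluctuations alone would contribute order $\sqrt T$.

## 3 Algorithm Design

BEAT has two parts. A schedule (§3.1) divides the exploration and fixes the reports. A private tester (§3.2) carries out each agent's share. We combine them in §3.3.

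### 3.1 Schedules: A Communication Policy

To exploit an arm at time $t$, the team needs about $u=\log t$ nats of evidence that the arm is optimal. A schedule says who supplies this evidence.

**Definition 1.** A *schedule* $\sigma$ with ratio $B>1$ gives each agent $i$:

- a nondecreasing right-continuous *workload* $x_i:(0,\infty)\to(0,\infty)$ with $x_i(Bu)=Bx_i(u)$;
- a set of *report points* $H_i\subset(0,\infty)$ with $BH_i=H_i$ and $H_i\cap[1,B)$ finite.

Her *reported workload* is $y_i(u)=x_i(\max(H_i\cap(0,u]))$, or $0$ if $H_i$ is empty. The schedule is *safe* if
$$\sum_{i\in S}y_i(u)+\sum_{i\notin S}x_i(u)\ge u\qquad\text{for all }u>0\text{ and all }S\subset[M]\text{ with }|S|=f.\tag{1}$$

Write $\langle\varphi\rangle=\frac1{\log B}\int_1^B\varphi(u)\frac{du}u$. The *cost* of $\sigma$ is the triple
$$c_{\rm grp}(\sigma)=\Big\langle\frac{\sum_ix_i(u)}u\Big\rangle,\quad c_{\rm ind}(\sigma)=M\Big\langle\frac{\max_ix_i(u)}u\Big\rangle,\quad\lambda(\sigma)=\frac{\sum_i|H_i\cap[1,B)|}{\log B}.$$
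Let $\mathcal P_{M,f}$ be the closed convex hull of all triples that are coordinatewise at least the cost of some safe schedule.

We use three safe schedules, which are verified in Appendix B.4.

- **Silent.** Take $x_i(u)=u/g$ and no reports.
- **Burst**, with ratio $\beta$. All agents report at the integer powers of $\beta$. On $[1,\beta)$, take $x_i(u)=\max\{w,(u-fw)/g\}$, where $w=\beta/(g\beta+f)$.
- **Staggered**, with rate $\lambda$. The agents take turns to report at the points $e^{j/\lambda}$, $j\in\mathbb Z$. Take $x_i(u)=u/s(\lambda)$, where
$$s(\lambda)=g+\sum_{l=g+1}^Me^{-l/\lambda}.\tag{2}$$

### 3.2 A Private Tester

Each agent keeps a list of test samples for each arm. Let $\hat\mu_n(k)$ be the mean of the first $n$ samples in her list for arm $k$. She pulls $k$ whenever she needs a sample that is not yet in the list. The tester runs stages $r=1,2,\dots$ in order, always on the same lists. Stage $r$ is as follows.

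1. Let $b$ maximize $\hat\mu_{\lceil\sqrt r\rceil}(\cdot)$, and set $\theta=\hat\mu_{r^2}(b)-r^{-1/2}$.
2. For each $k\ne b$, look for the first $n\le r^2$ with $\hat\mu_n(k)<\theta$ and $n\,\mathrm{kl}(\hat\mu_n(k),\theta)\ge r+2\log r$.
3. Output $b$ if every search succeeds. Otherwise output $\bot$.

The *verdict at level* $\ell>0$ is the output of the first stage $r\ge\ell$ that outputs an arm.

### 3.3 BEAT: Running the Tester on a Schedule

Epoch $q\ge1$ consists of slots $2^{q-1},\dots,2^q-1$. Set $u_q=q\log2+\sqrt q$, and $u_q=0$ for $q\le0$.

The input is a schedule $\sigma_m$ for each team size $m=g,\dots,M$, safe against $m-g$ crashes. The common seed gives each schedule a random phase. That is, $x_i(u)$ becomes $\zeta x_i(u/\zeta)$ and $H_i$ becomes $\zeta H_i$, with $\log\zeta$ uniform on $[0,\log B)$. This preserves safety.

The agents maintain a *roster* $A$ and a *candidate* arm $a$, both computed from the broadcasts. Members of $A$ take the roles of $\sigma_{|A|}$ in the order of their indices.

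**Algorithm 1: BEAT (for agent $i$).** Initially $A=[M]$ and $a=1$. Epoch 1 is *disputed* and is a *roll call*. In epoch $q$:

1. Set $\ell=x_i(u_q)$. If the epoch is disputed, replace $\ell$ by $\max\{\ell,u_q\}$.
2. Resume the tester until its verdict $v$ at level $\ell$ is available. If the epoch ends first, set $v=\bot$.
3. In the remaining slots, pull $v$ if the epoch is disputed, and pull $a$ otherwise. Discard these rewards.
4. The agent is *due* if the epoch is a roll call or $H_i$ meets $(u_{q-1},u_q]$. In the last slot, broadcast $v$ if due or if $v\neq a$. A broadcast with $v\ne a$ is a *dissent*.
5. Remove from $A$ every due agent who did not broadcast. If some dissent names an arm, let $a$ be the smallest such arm.
6. The next epoch is disputed if there was a dissent. It is a roll call if there was a dissent or a removal.

Every message is an arm index or $\bot$.

## 4 Theoretical Results

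### 4.1 Result Overview

**Theorem 1 (Upper bounds of BEAT).** *On every instance, BEAT attains the cost of $\sigma_M$, and without crashes $\mathbb E\,C_T\le\lambda(\sigma_M)\log\log T+O(1)$. Moreover,*
$$\sup_F\mathbb E_{\mu,F}\max_iR_i(T)\le(\chi+o(1))L\log T,$$
*where $\chi$ is the supremum of $x_i(u)/u$ over the input schedules. In particular, BEAT is $f$-tolerant. For silent, burst and staggered schedules, $\chi\le1/g$.*

The proof (Appendix B.2) rests on the independence of the agents' testing errors. By safety, a wrong arm is exploited only when these errors add up to about $\log t$ nats.

**Theorem 2 (Lower bound).** *If an $(f,\alpha)$-tolerant algorithm attains $(c_{\rm grp},c_{\rm ind},\lambda)$ on even one instance, then*
$$\Big(\frac{c_{\rm grp}}{1-\alpha},\frac{c_{\rm ind}}{1-\alpha},\lambda\Big)\in\mathcal P_{M,f}.$$

The proof (Appendix B.3) shows that, over a long window, the regrets and broadcast times of a typical run form a safe schedule.

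The common seed can choose among finitely many schedules. Theorems 1 and 2 therefore show that **$\mathcal P_{M,f}$ is exactly the closure of the set of triples attained by $f$-tolerant algorithms, on every instance.**

Let $c^*_{\rm grp}(\lambda)$ and $c^*_{\rm ind}(\lambda)$ be the infima of the first and second coordinates over the points of $\mathcal P_{M,f}$ with third coordinate $\lambda$. Define
$$\Phi(p)=\frac1p\int_0^p\frac{d\tau}{\gamma+(1-\gamma)e^{-\tau}}=\frac{\log(1+\gamma(e^p-1))}{\gamma p}.\tag{3}$$
This function is nondecreasing, with $\Phi(0+)=1$ and $\Phi(\infty)=1/\gamma$.

**Theorem 3 (The frontier).** *We have $c^*_{\rm grp}(0)=c^*_{\rm ind}(0)=1/\gamma$. For $\lambda>0$ the following hold.*

*(i) If $f\le M/2$, then $c^*_{\rm ind}(\lambda)=\Phi(M/\lambda)$. The burst schedule with $\beta=e^{M/\lambda}$ attains this value.*

*(ii) For every $f$,*
$$s(\lambda)\le\frac M{c^*_{\rm ind}(\lambda)}\le g+\frac fM\lambda\big(1-e^{-M/\lambda}\big).$$
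*For $f=M-1$, the optimal speed-up is therefore within $1$ of $\lambda(1-e^{-M/\lambda})$.*

*(iii) For every $f$, $c^*_{\rm grp}(\lambda)\ge\Phi(1/\lambda)$.*

*(iv) For every $f\ge1$, as $\lambda\to\infty$,*
$$c^*_{\rm grp}(\lambda)=1+\frac{1+o(1)}{2\lambda},\qquad c^*_{\rm ind}(\lambda)=1+\frac{f+o(1)}{2\lambda}.$$

If the regret guarantee must hold along almost every run, one formula covers all $f$.

**Theorem 4 (The almost-sure frontier).** *Fix an instance, any $f$, and $\lambda>0$. Consider $f$-tolerant algorithms whose runs without crashes satisfy $\mathbb E\,C_T\le(\lambda+o(1))\log\log T$ and*
$$\limsup_{T\to\infty}\frac{\max_iR_i(T)}{\log T}\le\frac Ls\quad\text{almost surely}.$$
*The largest possible $s$ is $s(\lambda)$ from (2). The staggered schedule attains it.*

**Corollary 5 (The cost of communicating less).** *Let $1\le c<1/\gamma$. Suppose an algorithm attains $c_{\rm grp}=c$ on some instance with $\mathbb E\,C_T=o(\log\log T)$. Then it is not $(f,\alpha)$-tolerant for any $\alpha<1-c\gamma$. Conversely, some $(f,1-c\gamma)$-tolerant algorithm attains $(c,c,0)$ on every instance.*

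The last three results are proved in Appendices B.4 and B.5.

### 4.2 Discussions

**(a) When $\log\log T$ is necessary.** A speed-up of $M-f$ needs only $O(1)$ broadcasts. By Theorem 3(ii), a speed-up of $s>M-f$ needs $\lambda\ge s-(M-f)$. For $f=M-1$, a speed-up of order $M$ thus needs order $M\log\log T$ broadcasts. So the dependence of UCB-TCOM on $M$ and $T$ is the best possible under this requirement, while its factor $K$ can be removed.

**(b) The price of fairness.** By Theorem 3(iv), coming within a factor $1+\varepsilon$ of the optimal group regret takes about $\frac1{2\varepsilon}\log\log T$ broadcasts, for any $f\ge1$. The same accuracy in individual regret takes $f$ times as many. One agent who does all the exploration can account for it in one message. When the work is shared, $f$ separate shares are at risk.

**(c) Speaking together or in turn.** Simultaneous reports at geometric intervals, as in UCB-TCOM, are exactly optimal for expected individual regret when $f\le M/2$. For $f=M/2$ and $\beta=2$, the factor is about $1.17$. For large $f$, taking turns can be far better. With $M=100$, $f=99$ and $\lambda=10$, the staggered speed-up is about $9.6$. Spending the same broadcasts on preset all-to-all rounds gives $1+99e^{-10}<1.01$.

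**(d) Runs with crashes.** The bound $\chi\le1/g$ is the best possible. If $f$ agents crash at the start, the $g$ survivors must pay $(1-o(1))L\log T$ among them. So a single algorithm is Pareto optimal without crashes and optimal in the worst case over crash patterns.

## 5 Conclusion

For every number of tolerated crashes, the asymptotic trade-off between regrets and broadcasts is a deterministic scheduling problem. We solved it in closed form for almost-sure individual regret, and for expected individual regret when $f\le M/2$. For expected individual regret with $f>M/2$, and for group regret, the characterization is exact, but our explicit formulas are bounds and asymptotics. We have not optimized the terms of lower order in $T$. We also assume that a broadcast reaches all agents or none.

## References

I. Barnea, T. Lancewicki, Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. *NeurIPS*, 2025.

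H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

C. Dwork, J. Halpern, O. Waarts. Performing work efficiently in the presence of faults. *SIAM Journal on Computing*, 1998.

R. Féraud, R. Alami, R. Laroche. Decentralized exploration in multi-armed bandits. *ICML*, 2019.

G. Goren, Y. Moses. Silence. arXiv:1805.07954, 2018.

T. Jin, J. Tang, P. Xu, K. Huang, X. Xiao, Q. Gu. Almost optimal anytime algorithm for batched multi-armed bandits. *ICML*, 2021a.

T. Jin, P. Xu, X. Xiao, Q. Gu. Double explore-then-commit: Asymptotic optimality and beyond. *COLT*, 2021b.

M.-Y. Kao, J. Reif, S. Tate. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation*, 1996.

N. Karpov, Q. Zhang. Communication-efficient collaborative regret minimization in multi-armed bandits. *AAAI*, 2024.

T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

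S. Liu, C. Chen, Z. Zhang. Regret vs. communication: Distributed stochastic multi-armed bandits and beyond. arXiv:1504.03509, 2015.

U. Madhushani, A. Dubey, N. Leonard, A. Pentland. One more step towards reality: Cooperative bandits with imperfect communication. *NeurIPS*, 2021.

D. Vial, S. Shakkottai, R. Srikant. Robust multi-agent multi-armed bandits. arXiv:2007.03812, 2020.

P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020a.

X. Wang, L. Yang, Y.-Z. J. Chen, X. Liu, M. Hajiesmaili, D. Towsley, J. C. S. Lui. Achieving near-optimal individual regret & low communications in multi-agent bandits. *ICLR*, 2023.

Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*, 2020b.

L. Yang, X. Wang, M. Hajiesmaili, L. Zhang, J. C. S. Lui, D. Towsley. Cooperative multi-agent bandits: Distributed algorithms with optimal individual regret and constant communication costs. arXiv:2308.04314, 2023.

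## A Related Works

**Communication and faults in bandits.** Wang et al. (2020b) prove an $\Omega(M)$ communication bound for minimax regret with a server. Karpov & Zhang (2024) bound the number of rounds when the length of a round is fixed before it starts. Jin et al. (2021a) study the $\log\log T$ threshold for anytime batched bandits, where feedback is hidden within a batch. Barnea et al. (2025) bound individual regret on general graphs. Vial et al. (2020) treat malicious agents, and Madhushani et al. (2021) treat unreliable links.

**Borrowed ideas.** Dwork et al. (1998) study the trade-off between work and messages under crashes. Goren & Moses (2018) analyze what silence can convey when processes may crash. As in their work, we require correctness in all runs and optimize the runs without failures.

Geometric buffering is used in UCB-TCOM, and DoE-bandit speaks upon disagreement. Féraud et al. (2019) combine weak local tests whose error probabilities multiply. Our tester follows Chernoff (1959), and it oversamples the empirical best arm as in Jin et al. (2021b). A random phase for a geometric sequence is a standard device in online search (Kao et al., 1996). The change of measure in Lemma 3 is that of Lai & Robbins (1985).

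## B Proofs in Analysis (Section 4)

### B.1 Preliminaries

Draw each agent's infinite lists of test samples in advance. The outputs of all her stages are then functions of her own lists, whether or not she reaches those stages. They do not depend on the seed or on the crash pattern. Let $G_i$ be the largest stage at which agent $i$'s tester outputs a suboptimal arm, with $G_i=0$ if there is none.

**Lemma 1.** *(i) $\mathbb P(G_i=r)\le Ke^{-r}$ for every integer $r\ge0$.*

*(ii) For each $\eta>0$ there is a random variable $\rho_i$ with all moments finite such that every stage $r\ge\rho_i$ outputs $k^*$. For every $r$, stages $1,\dots,r$ together make at most $Kr^2$ pulls and incur regret at most $(1+\eta)Lr+\rho_i^2\sum_k\Delta_k$.*

*Proof.* (i) The case $r=0$ is trivial. Suppose stage $r\ge1$ outputs $b\ne k^*$. By Hoeffding's inequality and a union bound over $b$, the case $\theta>\mu(b)$ has probability at most $(K-1)e^{-2r}$.

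Otherwise $\theta<\mu^*$. Then some $n\le r^2$ has $\hat\mu_n(k^*)<\mu^*$ and $n\,\mathrm{kl}(\hat\mu_n(k^*),\mu^*)\ge r+2\log r$. By the Chernoff bound and a union bound over $n$, this has probability at most $e^{-r}$.

(ii) Choose $0<\delta<\min_{k\ne k^*}\Delta_k/3$ such that
$$\mathrm{kl}(\mu(k)+\delta,\mu^*-2\delta)\ge\frac{\mathrm{kl}_k}{1+\eta/2}\qquad\text{for all }k\ne k^*.$$
Let $\nu$ be the least positive integer such that $|\hat\mu_n(k)-\mu(k)|\le\delta$ for all $n\ge\nu$ and all $k$. By Hoeffding's inequality, $\nu$ has an exponential tail.

Put $n_k(r)=\lfloor(1+\eta)r/\mathrm{kl}_k\rfloor$. There is a constant $r_0\ge\delta^{-2}$ such that, for all $r\ge r_0$ and $k\neq k^*$,
$$\sqrt r\le n_k(r)\le r^2,\qquad \frac{n_k(r)\,\mathrm{kl}_k}{1+\eta/2}\ge r+2\log r.$$
Let $\rho_i=\max\{\nu^2,r_0\}$. A stage $r\ge\rho_i$ has $b=k^*$ and $\theta\ge\mu^*-2\delta$. Its search for arm $k$ therefore succeeds by $n=n_k(r)$, and it reads at most $n_k(r)$ samples of that arm. Any stage $r$ reads at most $r^2$ samples of each arm. Since the stages share their lists, both bounds follow. ∎

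The $G_i$ are finite and independent. Hence $G=\sum_iG_i$ satisfies
$$\mathbb P(G\ge u)\le\sum_{n\ge u}(n+1)^MK^Me^{-n}=O\big((1+u)^Me^{-u}\big).\tag{4}$$

### B.2 Proof of the Upper Bounds (Theorem 1)

Only crashed agents leave the roster, so there are at most $f$ removals in a run.

**Lemma 2.** *Under any crash pattern, if some agent pulls a suboptimal arm in Step 3 of epoch $q$, then $G\ge u_{q-1-f}$.*

*Proof.* If epoch $q$ is disputed, that agent has a wrong verdict at a level of at least $u_q$, and we are done.

Otherwise the candidate $a$ is suboptimal. Let $q_0<q$ be the last disputed epoch before $q$. There is no dissent in epochs $q_0,\dots,q-1$. So the candidate is $a$ throughout, and every agent who completes one of these epochs has verdict $a$ in it. If $q_0\ge q-1-f$, an agent who never crashes gives $G\ge u_{q_0}$, and we are done.

Otherwise, some epoch $p\in[q-1-f,q-1]$ has no removal. Let $p_0\in[q_0,p]$ be the last roll call up to $p$. Then none of the epochs $p_0,\dots,p$ has a removal. They use one roster $A$ and one schedule, and every due report in them is made.

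For $i\in A$, let $p_i\in[p_0,p]$ be the last of these epochs in which $i$ is due. The set $H_i$ has no point in $(u_{p_i},u_p]$, so
$$G_i\ge x_i(u_{p_i})\ge y_i(u_p).$$
At least $g$ members of $A$ never crash, and they satisfy $G_i\ge x_i(u_p)$. Apply (1) for $\sigma_{|A|}$, with $S$ the other $|A|-g$ members. This gives $G\ge u_p$. ∎

**Regret in Step 3.** By Lemma 2, each agent's total regret in Step 3 is at most
$$\max_k\Delta_k\sum_{q\ge1}2^{q-1}\mathbb 1\{G\ge u_{q-1-f}\}.$$
This has finite expectation by (4), because $2^qe^{-u_q}=e^{-\sqrt q}$.

**Disputes end.** Fix $\eta>0$ and let $\rho=\max_i\rho_i$. By periodicity, there are constants $0<\kappa\le1\le\kappa'$ with $\kappa u\le x_i(u)\le\kappa'u$ for all input schedules and all phases. Let $Q$ be the first epoch such that every $q\ge Q$ satisfies
$$\kappa u_q\ge\rho\qquad\text{and}\qquad K\lceil\kappa'u_q\rceil^2\le2^{q-1}.$$
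Then $Q=O(\rho)$. By Lemma 1(ii), an agent who completes an epoch $q\ge Q$ obtains the verdict $k^*$ from stage $\lceil\ell\rceil$. So the candidate is $k^*$ after epoch $Q$. No later epoch has a dissent, and no epoch after $Q+1$ is disputed. Up to epoch $Q+1$, nobody goes beyond stage $\lceil\kappa'u_{Q+1}\rceil$.

**Total regret.** Let $q(T)$ be the epoch containing $T$, so that $u_{q(T)}=(1+o(1))\log T$. Let $x_{i,q}$ be the value $x_i(u_q)$ used by agent $i$ in epoch $q$, or $0$ if she has already crashed. The bounds above and Lemma 1(ii) give
$$R_i(T)\le(1+\eta)L\max_{q\le q(T)}x_{i,q}+Z_\eta.\tag{5}$$
Here $Z_\eta$ is integrable and does not depend on $i$, $T$ or $F$. Letting $T\to\infty$ and then $\eta\to0$ proves the bound under crashes.

Without crashes, the maximum in (5) is $x_i(u_{q(T)})$. For each fixed $u$, the random phase gives
$$\mathbb E\sum_ix_i(u)=c_{\rm grp}(\sigma_M)\,u,\qquad\mathbb E\max_ix_i(u)=c_{\rm ind}(\sigma_M)\,u/M.$$
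This proves both regret bounds.

**Communications.** Without crashes, only scheduled reports are sent after epoch $Q+1$. Hence
$$C_T\le M(Q+1)+\sum_i|H_i\cap(1,u_{q(T)}]|\le M(Q+1)+\lambda(\sigma_M)\log(Bu_{q(T)}).$$
Taking expectations completes the proof. The values of $\chi$ are checked in B.4. ∎

### B.3 Proof of the Lower Bound (Theorem 2)

Fix an $(f,\alpha)$-tolerant algorithm, an instance $\mu$, and $\varepsilon\in(0,1-\alpha)$. Put $\omega=1-\alpha-\varepsilon$.

A *cut at time $t$* is a vector $\mathbf s\in\{0,\dots,t\}^M$ with at most $f$ entries below $t$. In the run without crashes, let $E(t,\mathbf s)$ be the event that no agent $i$ broadcasts in $(s_i,t]$ and
$$\sum_iR_i(s_i)<\omega L\log t.$$

**Lemma 3.** *$\max_{\mathbf s}\mathbb P_\mu(E(t,\mathbf s))\to0$ as $t\to\infty$.*

*Proof.* Let $F$ crash agent $i$ after slot $s_i$ whenever $s_i<t$. Couple the run under $F$ with the run without crashes, using the same seeds and the same reward lists for each agent. On $E(t,\mathbf s)$, induction on the slots shows that the two runs have the same broadcasts up to $t$, and that agent $i$ acts identically in them up to $s_i$.

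Let $N_k$ be the total number of pulls of arm $k$ up to $t$ under $F$, and put $n_k=\omega\log t/\mathrm{kl}_k$. Since $\sum_{k\neq k^*}\Delta_kn_k=\omega L\log t$,
$$\mathbb P_\mu(E(t,\mathbf s))\le\sum_{k\ne k^*}\mathbb P_{\mu,F}(N_k<n_k).$$

Fix $k\ne k^*$. Obtain $\mu'$ from $\mu$ by raising the mean of arm $k$ just above $\mu^*$, so that
$$\omega\,\mathrm{kl}(\mu(k),\mu'(k))<(\omega+\varepsilon/2)\,\mathrm{kl}_k.$$
Choose an agent who does not crash under $F$. Let $D$ be the event that she pulls $k$ at most $t/2$ times up to slot $t$. By tolerance and Markov's inequality, both $\mathbb P_{\mu,F}(D^c)$ and $\mathbb P_{\mu',F}(D)$ are at most $t^{\alpha-1+o(1)}$, uniformly in $F$.

Order the rewards of arm $k$ by slot and then by agent. Let $\Lambda_n$ be the log-likelihood ratio of $\mu$ to $\mu'$ for the first $n$ of them. Under $\mu$, this is a random walk with drift $\mathrm{kl}(\mu(k),\mu'(k))$ whose law does not depend on $F$. A change of measure gives
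$$\mathbb P_{\mu,F}(N_k<n_k)\le\mathbb P_{\mu,F}(D^c)+t^{\omega+\varepsilon/2}\,\mathbb P_{\mu',F}(D)+\mathbb P_\mu\Big(\max_{n\le n_k}\Lambda_n>(\omega+\tfrac\varepsilon2)\log t\Big).$$
The first two terms tend to zero uniformly in $F$. The third tends to zero by the strong law of large numbers. ∎

**Choosing a window.** Suppose $\mathbb E\,C_T\le(\lambda+o(1))\log\log T$ on $\mu$. Fix $\delta>0$ and an integer $n\ge1$, and let $B=e^{n\delta}$. For a positive multiple $\tau$ of $n\delta$, set
$$t_m=\lceil\exp(e^{\tau+m\delta})\rceil,\qquad m=0,\dots,n.$$
There are arbitrarily large $\tau$ with
$$\mathbb E[C_{t_n}-C_{t_0}]\le(\lambda+\varepsilon)n\delta.\tag{6}$$
Otherwise, summing over consecutive windows would contradict the bound on $\mathbb E\,C_T$. We consider only such $\tau$.

Let $\Omega$ be the event that $E(t_m,\mathbf s)$ fails for every $m<n$ and every cut $\mathbf s$ at time $t_m$ with entries in $\{t_0,\dots,t_m\}$. The number of these events is bounded independently of $\tau$. By Lemma 3, $\mathbb P(\Omega)\to1$ as $\tau\to\infty$.

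**Reading a schedule from the run.** For $0\le m<n$, define
$$X_{i,m}=\frac{e^{\delta-\tau}R_i(t_m)}{\omega L},\qquad I_m=[e^{m\delta},e^{(m+1)\delta}).$$
In $[1,B)$, let $H_i$ consist of the point $1$ and of each $e^{m\delta}$, $1\le m<n$, such that agent $i$ broadcasts in $(t_{m-1},t_m]$. Extend $H_i$ by $BH_i=H_i$. By (6), the expected report rate of these sets is at most
$$\lambda+\varepsilon+M/(n\delta).\tag{7}$$

**Lemma 4.** *On $\Omega$, a schedule with ratio $B$ and these report points is safe, provided that $x_i\ge X_{i,m}$ on $I_m$ for all $i$ and $m$.*

*Proof.* By periodicity it suffices to check (1) for $u\in I_m$ with $0\le m<n$. For $i\in S$, let $e^{m_i\delta}$ be her last report point up to $u$. For $i\notin S$, let $m_i=m$. Then $(t_{m_i})_i$ is a cut at time $t_m$, and no agent $i$ broadcasts in $(t_{m_i},t_m]$. On $\Omega$ this forces $\sum_iR_i(t_{m_i})\ge\omega Le^{\tau+m\delta}$. So the left side of (1) is at least $\sum_iX_{i,m_i}\ge e^{(m+1)\delta}>u$. ∎

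*Proof of Theorem 2.* Let $X^*=\max_iX_{i,n-1}$, which is positive on $\Omega$. On $I_m$, set
$$x_i(u)=X_{i,m}+\frac{X^*}{B-1},$$
and extend by $x_i(Bu)=Bx_i(u)$. The extension is nondecreasing, because $x_i(B-)\le BX^*/(B-1)\le Bx_i(1)$. By Lemma 4, this defines a safe random schedule $\sigma$ on $\Omega$. Its costs satisfy
$$c_{\rm grp}(\sigma)\le\frac1n\sum_{m<n}e^{-m\delta}\sum_iX_{i,m}+\frac{MX^*}{Bn\delta},$$
$$c_{\rm ind}(\sigma)\le\frac Mn\sum_{m<n}e^{-m\delta}\max_iX_{i,m}+\frac{MX^*}{Bn\delta}.$$

For large $\tau$, the expectations of the two main terms are at most $e^\delta(c_{\rm grp}+\varepsilon)/\omega$ and $e^\delta(c_{\rm ind}+\varepsilon)/\omega$. The common last term has expectation at most $(c_{\rm ind}+\varepsilon)/(\omega n\delta)$. Also $\mathbb P(\Omega)\ge1-\varepsilon$. Conditioning on $\Omega$ therefore multiplies these bounds, and (7), by at most $1/(1-\varepsilon)$.

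The set $\mathcal P_{M,f}$ is closed and convex, so it contains the conditional mean of the cost of $\sigma$. It is also closed under increasing any coordinate. Let $n\to\infty$, and then $\delta,\varepsilon\to0$. ∎

### B.4 Proof of the Frontier (Theorem 3)

#### B.4.1 Costs of the explicit schedules

*Silent.* The left side of (1) equals $u$. The cost is $(1/\gamma,1/\gamma,0)$.

*Burst.* We have $1\le Mw\le\beta$. The workload equals $w$ on $[1,Mw]$ and then rises linearly to $\beta w$ at $u=\beta$. So the periodic extension is nondecreasing, and $x_i(u)\le u/g$. On $[1,\beta)$ we have $y_i=w$ and $gx_i(u)+fw\ge u$, which is (1). Direct integration gives
$$\int_1^\beta\frac{x_i(u)}{u^2}du=w-\frac1M+\frac1g\log\frac\beta{Mw}-\frac f{gM}+\frac{fw}{g\beta}=\frac1g\log\frac{g\beta+f}M.$$
The cost is therefore $(\Phi(\log\beta),\Phi(\log\beta),M/\log\beta)$.

*Staggered.* At any $u$, the $l$-th most recent report, $1\le l\le M$, lies above $ue^{-l/\lambda}$. These $M$ reports belong to distinct agents. So the left side of (1) is at least
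$$\frac u{s(\lambda)}\Big(g+\sum_{l=g+1}^Me^{-l/\lambda}\Big)=u.$$
The cost is $(M/s(\lambda),M/s(\lambda),\lambda)$, and $x_i(u)\le u/g$.

*Leader.* We need one more schedule for part (iv). Take $B=e^{1/\lambda}$. Agent 1 has $x_1=B$ on $[1,B)$ and reports at the powers of $B$. The others have $x_i(u)=\kappa u$ and never report. This is safe because $y_1(u)=x_1(u)\ge u$. Letting $\kappa\to0$ gives
$$c^*_{\rm grp}(\lambda)\le\lambda(e^{1/\lambda}-1).\tag{8}$$

#### B.4.2 Three lemmas

The first lemma changes the variable from the evidence required, $u$, to the work done, $z$.

**Lemma 5.** *Let $\psi,W:(0,\infty)\to(0,\infty)$ be measurable, with $\psi(Bu)=B\psi(u)$ and $W(Bz)=BW(z)$. Suppose that $\psi(u)\le z$ implies $u\le W(z)$. Then $\langle\psi(u)/u\rangle\ge\langle z/W(z)\rangle$.*

*Proof.* The set $\{(u,z):0<z<\psi(u)\}$ and the measure $u^{-2}du\,dz$ are invariant under $(u,z)\mapsto(Bu,Bz)$. So the set has the same measure in the two fundamental domains $\{1\le u<B\}$ and $\{1\le z<B\}$. In the first, its measure is $\int_1^B\psi(u)u^{-2}du$. The set contains every pair with $u>W(z)$, so its measure in the second is at least $\int_1^Bdz/W(z)$. ∎

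**Lemma 6.** *Let $(z_j)_{j\in\mathbb Z}$ be positive and nondecreasing, with $z_{j+J}=Bz_j$. Put $\lambda=J/\log B$ and $j(z)=\max\{j:z_j\le z\}$. If $\varphi$ is continuous and nonincreasing on $[0,1]$, then for every integer $d\ge1$,*
$$\Big\langle\sum_{l=0}^{d-1}\varphi\big(z_{j(z)-l}/z\big)\Big\rangle\ge\lambda\int_0^{d/\lambda}\varphi(e^{-\tau})\,d\tau.$$
*If $\varphi$ is nondecreasing, the reverse inequality holds.*

*Proof.* Index $j$ occurs in the sum exactly when $z_j\le z<z_{j+d}$. By periodicity, the left side equals
$$\frac1{\log B}\sum_{j=1}^J\int_0^{p_j}\varphi(e^{-\tau})\,d\tau,\qquad p_j=\log\frac{z_{j+d}}{z_j}.$$
The $p_j$ have mean $d/\lambda$. The integral is convex in $p_j$ in the first case and concave in the second. Apply Jensen's inequality. ∎

The next inequality compares an arbitrary pattern of reports with an average of $M$ burst patterns. It is the only place where we use $f\le M/2$.

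**Lemma 7.** *If $f\le g$, $z>0$ and $z\ge w_0\ge\dots\ge w_{M-1}\ge0$, then*
$$\frac1{gz+\sum_{l=g}^{M-1}w_l}\ge\frac1M\sum_{l=0}^{M-1}\frac1{gz+fw_l}.$$

*Proof.* The case $f=0$ is trivial. Otherwise put $V=gz+fw_g\le Mz$ and $D=\sum_{l\ge g}(w_g-w_l)$. Subtract $1/V$ from both sides. The left side becomes
$$\frac D{V(V-D)}\ge\frac D{VMz}.$$
On the right, the terms with $l<g$ become nonpositive. The other terms contribute
$$\frac1M\sum_{l\ge g}\frac{f(w_g-w_l)}{V(gz+fw_l)}\le\frac fg\cdot\frac D{VMz}.$$
The claim follows from $f\le g$. ∎

#### B.4.3 Lower bounds for safe schedules

Each bound below has the form $c(\sigma)\ge\Psi(\lambda(\sigma))$, with $\Psi$ convex, nonincreasing and continuous on $[0,\infty)$. Such a bound extends to all of $\mathcal P_{M,f}$. For convexity, note that $\Phi(d/\lambda)$ is the perspective of a convex function, and that $\lambda(1-e^{-M/\lambda})$ is concave.

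Fix a safe schedule. Put $\lambda=\lambda(\sigma)$, $\bar x=\max_ix_i$ and $N=\sum_ix_i$. Averaging (1) over $S$ gives
$$u\le\gamma N(u)+(1-\gamma)\sum_iy_i(u).\tag{9}$$
If there are no reports, (9) gives $c_{\rm ind}(\sigma)\ge c_{\rm grp}(\sigma)\ge1/\gamma$. This is the value at $\lambda=0$ of each lower bound in parts (i)–(iii).

Otherwise, list the report points of all agents, with multiplicity, as a nondecreasing sequence $(h_j)_{j\in\mathbb Z}$. Then $h_{j+J}=Bh_j$ with $J=\lambda\log B$. For $h_j\le u<h_{j+1}$, rank the agents $0,\dots,M-1$ by their last reports in this list, most recent first. Put agents who never report at the end. The agent of rank $l$ has reported workload at most $\bar x(h_{j-l})$. Taking $S$ to be the last $f$ ranks gives
$$u\le g\bar x(u)+\sum_{l=g}^{M-1}\bar x(h_{j-l}).\tag{10}$$

Let $z_j=\bar x(h_j)$ and $W(z)=gz+\sum_{l=g}^{M-1}z_{j(z)-l}$. If $h_j\le u<h_{j+1}$ and $\bar x(u)\le z$, then $j\le j(z)$. So (10) gives $u\le W(z)$. By Lemma 5,
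$$c_{\rm ind}(\sigma)\ge M\langle z/W(z)\rangle.\tag{11}$$

*Proof of (i).* Apply Lemma 7 to (11). Then apply Lemma 6 with $d=M$ and $\varphi(y)=1/(g+fy)$. This gives
$$c_{\rm ind}(\sigma)\ge\Big\langle\sum_{l=0}^{M-1}\frac1{g+fz_{j(z)-l}/z}\Big\rangle\ge\lambda\int_0^{M/\lambda}\frac{d\tau}{g+fe^{-\tau}}=\Phi(M/\lambda).$$
The burst schedule has exactly this cost.

*Proof of (ii).* The sum in $W(z)$ consists of the $f$ smallest of the $M$ numbers $z_{j(z)-l}$, $0\le l<M$. It is therefore at most $f/M$ times their total. Lemma 6 with $\varphi(y)=y$ gives
$$\langle W(z)/z\rangle\le g+\frac fM\lambda(1-e^{-M/\lambda}).$$
By (11) and Jensen's inequality, $c_{\rm ind}(\sigma)\ge M/\langle W(z)/z\rangle$. This proves the upper bound on the speed-up. The staggered schedule gives the lower bound. For $g=1$, the last claim follows from
$$s(\lambda)\ge\sum_{l=1}^Me^{-l/\lambda}\ge\int_0^Me^{-y/\lambda}dy-1=\lambda(1-e^{-M/\lambda})-1.$$

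*Proof of (iii).* For $h_j\le u<h_{j+1}$ we have $\sum_iy_i(u)\le N(h_j)$. Now take $z_j=N(h_j)$ and $W(z)=\gamma z+(1-\gamma)z_{j(z)}$. By (9), Lemma 5 applies with $\psi=N$. Lemma 6 with $d=1$ then gives $c_{\rm grp}(\sigma)\ge\Phi(1/\lambda)$. Together with $c_{\rm ind}(\sigma)\ge c_{\rm grp}(\sigma)$ and the silent schedule, this also gives both values at $\lambda=0$.

*Proof of (iv).* The burst schedule gives $c^*_{\rm ind}(\lambda)\le\Phi(M/\lambda)=1+f/(2\lambda)+O(\lambda^{-2})$ for every $f$. Part (ii) bounds the speed-up by $M-fM/(2\lambda)+O(\lambda^{-2})$. These two estimates prove the claim for $c^*_{\rm ind}$.

For $c^*_{\rm grp}$, the upper bound is (8). For the lower bound we show that, when $f\ge1$, every safe schedule satisfies
$$c_{\rm grp}(\sigma)\ge1+\frac{(1-e^{-\delta})^2}{2\delta(\lambda\delta+M)}\qquad\text{for every }\delta>0.\tag{12}$$
For each fixed $\delta$ this extends to $\mathcal P_{M,f}$. Taking $\delta=\lambda^{-1/2}$ then proves the claim.

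To prove (12), fill each jump of the monotone path $u\mapsto(x_i(u))_i$ with a segment, and parametrize the result by its coordinate sum. This gives nondecreasing 1-Lipschitz functions $\xi_i$ with
$$\sum_i\xi_i(z)=z,\qquad\xi_i(N(u))=x_i(u),\qquad\xi_i(Bz)=B\xi_i(z).$$
Let $Y_i=x_i(H_i)\cup\{0\}$, and define the unreported work
$$w_i(z)=\xi_i(z)-\max\big(Y_i\cap[0,\xi_i(z)]\big).$$
Suppose $N(u)\le z$. Then $x_j(u)\le\xi_j(z)$ for all $j$, so (1) with any $S\ni i$ gives $u\le z-w_i(z)$. Apply Lemma 5 with $\psi=N$ and $W(z)=z-\max_iw_i(z)$. Since $\xi_i'\ge0$ and $\sum_i\xi_i'=1$ almost everywhere,
$$c_{\rm grp}(\sigma)-1\ge\Big\langle\frac{\max_iw_i(z)}z\Big\rangle\ge\frac1{\log B}\int_1^B\sum_iw_i(z)\xi_i'(z)\frac{dz}{z^2}.$$

By periodicity, the right side is $1/\delta$ times the long-run average of the same integral over consecutive blocks $[z_0,z_0e^\delta)$. In one block, the $M$ intervals $[\xi_i(z_0),\xi_i(z_0e^\delta))$ have total length $z_0(e^\delta-1)$. Suppose they contain $m$ points of the respective sets $Y_i$ in total. These points cut them into at most $m+M$ pieces.

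A piece of length $\ell$ contributes at least $\ell^2/2$ to $\sum_i\int w_i\,d\xi_i$. By the Cauchy–Schwarz inequality and $z\le z_0e^\delta$, the integral over the block is at least
$$\frac{(1-e^{-\delta})^2}{2(m+M)}.$$
The long-run average of $m$ is at most $\lambda\delta$. Jensen's inequality gives (12). ∎

### B.5 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Run BEAT with the staggered schedule. Inequality (5) holds with $Z_\eta$ finite almost surely for every rational $\eta>0$. So $s(\lambda)$ is attained.

Conversely, suppose an $f$-tolerant algorithm attains $s$. Use the windows of B.3 with $\alpha=0$. For large $\tau$, there is an event of probability at least $1-\varepsilon$ on which $\Omega$ holds and
$$R_i(t_m)\le(1+\varepsilon)\frac Ls\,e^{\tau+m\delta}\qquad\text{for all }i\text{ and }m.$$
On this event, $X_{i,m}\le u/s'$ for $u\in I_m$, where $s'=se^{-\delta}(1-\varepsilon)/(1+\varepsilon)$. By Lemma 4, the workloads $x_i(u)=u/s'$ and the report points of B.3 form a safe schedule. By (7), some outcome in this event has a report rate $\lambda'$ with
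$$0<\lambda'\le\frac{\lambda+\varepsilon+M/(n\delta)}{1-\varepsilon}.$$

Fix this outcome and list its reports as $(h_j)$. The sequence $h_je^{-j/\lambda'}$ is periodic. Choose $j$ that maximizes it. Then $h_{j-l}\le h_je^{-l/\lambda'}$ for all $l\ge1$, and in particular $h_{j-1}<h_j$. Apply (10) on $[h_{j-1},h_j)$ and let $u\uparrow h_j$. This gives
$$s'h_j\le gh_j+\sum_{l=g+1}^Mh_{j-l}\le s(\lambda')\,h_j.$$
The function $s(\cdot)$ is continuous and nondecreasing. Letting $n\to\infty$ and then $\delta,\varepsilon\to0$ gives $s\le s(\lambda)$. ∎

*Proof of Corollary 5.* The algorithm attains $(c,Mc,0)$ on the given instance. If it is $(f,\alpha)$-tolerant, Theorems 2 and 3 give $c/(1-\alpha)\ge c^*_{\rm grp}(0)=1/\gamma$. That is, $\alpha\ge1-c\gamma$.

For the converse, run Algorithm 1 with $x_i(u)=cu/M$ and no report points, for every roster. Safety was used in B.2 only for Lemma 2, which we replace as follows. A suboptimal pull in Step 3 of a disputed epoch $q$ implies $G\ge u_q$. In an undisputed epoch, it implies $G_i\ge cu_{q-1}/M$ for every agent who completed epoch $q-1$. Hence such a pull implies $G\ge u_{q-1}$ without crashes, and $G\ge c\gamma u_{q-1}$ under any crash pattern.

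By (4), the expected regret in Step 3 is $O(1)$ in the first case and at most $T^{1-c\gamma+o(1)}$ in the second. The bounds of B.2 on testing and on communications are unchanged. ∎
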